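# Diverse and Experienced Hypergraph Clustering with Monotone Cardinality-Based Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A group that has worked together loses something when its members are reassigned, and the loss usually depends on how many of them leave. The diversity-regularized clustering objective of Amburg, Veldt, and Benson has the same penalty for one departure as for all, and they left richer penalties as an open direction. We treat every nondecreasing penalty on the number of displaced members, with no bound on hyperedge size.

To each family of such penalties and each regularization strength we attach an explicit quantity $\rho$. A single deterministic linear programming algorithm has approximation ratio $(2\rho)^C$, where $C$ is an absolute constant. Assuming the Unique Games Conjecture, every ratio below $\rho^{1/C}/2$ is NP-hard on weighted instances in which some nodes may be preassigned. In this setting, one algorithm is therefore optimal up to a fixed power for all penalties at once.

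For a penalty $g$ that does not depend on hyperedge size, we obtain a dichotomy that needs no preassigned nodes. Under the same conjecture and P $\ne$ NP, one constant ratio is achievable for all regularization strengths in exactly two cases. Either $g(2j)=O(g(j))$, or $g$ is convex up to a constant factor and $g(j+\sqrt j)=O(g(j))$.

## 1 Introduction

Forming teams involves two competing aims: keeping together people who have shared a task, and bringing in people whose experience lies elsewhere. Amburg, Veldt, and Benson [1] model this with a hypergraph whose hyperedges are past groups, colored by task type. A clustering gives each node a color. It pays 1 for every hyperedge that is not wholly inside the cluster of its own color. It also pays a regularization term, of strength $\beta$, for assigning people to tasks they have done before. They give a 2-approximation for every $\beta\ge0$.

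The all-or-nothing penalty is one modeling choice among many. A committee may tolerate a few absences, and a project may depend on keeping a small core of its old staff. The authors of [1] note that a linear penalty destroys the diversity-experience tradeoff, and they ask how more general hyperedge penalties can be brought into their setting.

Here we answer this question for monotone cardinality-based penalties. A hyperedge with $j$ displaced members pays $g(j)$, where $g$ is any nondecreasing function with $g(0)=0$. Different hyperedges may use different functions.

Our main result (Theorem 1) determines the best approximation ratio up to a fixed power, for every family of penalties and every $\beta$. The exponent is independent of the penalties, the hyperedge sizes, the number of colors, and $\beta$. The upper bound is unconditional. The lower bound assumes the Unique Games Conjecture (UGC), uses weighted hyperedges, and for $\beta>0$ uses preassigned nodes.

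The algorithm solves a linear program and rounds each node independently, after *damping* the probabilities of its unlikely colors. Concave penalties call for strong damping, and steep penalties forbid it. We use the strongest damping that the steep penalties allow, and prove that if this fails badly, then the problem is hard.

For one size-independent penalty, the criterion reduces to two growth conditions (Theorem 11). For example, every power $j^p$ with $p>0$ has a constant ratio that is valid for all $\beta$. Under the UGC and P $\ne$ NP, the penalty $\exp(j^\gamma)-1$ with $\gamma>0$ has one if and only if $\gamma\le1/2$.

### 1.1 Related work

The unregularized hypergraph objective is from [2], and Veldt [3] found the exact integrality gap of its linear program. Later variants allow overlap, color fairness, or node deletion [4, 5, 6]. In these variants a hyperedge is still either satisfied or not.

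General penalties have mostly been studied for hypergraph cuts [7, 8]. Bengali and Veldt [9] classify the exact complexity of cardinality-based $s$-$t$ cuts, and give UGC-tight ratios for hyperedges of size four. The two extreme cases of our rounding are familiar. Thresholding is standard for submodular allocation costs [10] and underlies the algorithm of [1]. Independent rounding was analyzed for convex costs by Makarychev and Sviridenko [11], and Paccagnan and Gairing [12] proved tight bounds for convex congestion costs.

Our problem is also a valued constraint satisfaction problem. Khanna et al. [13] classified finite Boolean constraint languages. For a fixed finite language, Raghavendra [14] showed that a semidefinite program is optimal under the UGC, although this does not say how the ratio depends on the cost functions. Ene, Vondrák, and Wu [15] showed that the basic linear program is optimal under the UGC when equality constraints are available (see also [16]). Our languages do not contain equality, and our bounds must be uniform over all arities. We know of no earlier classification of this kind.

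The hardness proof uses the reduction template of Khot et al. [17], the pairwise independence idea of Austrin and Mossel [18], and Mossel's Gaussian bounds [19]. Our notion of roundability is a two-test form of the approximate polymorphisms of [20]. The $\sqrt j$ scale parallels the hardness of discrepancy [21]. A proof of the UGC [22] has recently been announced [23]. We keep the conjecture as an explicit hypothesis.

## 2 Forming Clusters Under General Hyperedge Penalties

We set up the objective and its relaxation, examine two simple ways to round, and then give the algorithm.

**Notation.** A *penalty* of size $r$ is a nondecreasing function $g\colon\{0,\dots,r\}\to\mathbb Q_{\ge0}$ with $g(0)=0$. We extend it to $[0,r]$ by linear interpolation. A *family* $\Gamma$ is any finite or infinite set of penalties.

An instance has nodes $V$, colors $1,\dots,k$, and a rational $\beta\ge0$. Each hyperedge $e$ has a color $\ell(e)$, a rational weight $w_e>0$, and a penalty $g_e\in\Gamma$ of size $|e|$, given as a table. Some nodes may be *pinned*, meaning that their colors are prescribed. Let $d_v^c$ be the total weight of hyperedges of color $c$ that contain $v$.

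In a clustering $\mathcal C$, a member of $e$ is *displaced* if its color is not $\ell(e)$, and *retained* otherwise. With $j_e$ the number of displaced members, we minimize

$$\sum_e w_e\,g_e(j_e)+\beta\sum_c\sum_{v\in\mathcal C(c)}d_v^c. \tag{1}$$

Unit weights, no pins, and $g(j)=\min(j,1)$ give the objective of [1].

For a penalty $g$ of size $r$, put $f(j)=g(j)+\beta(r-j)$. Then (1) equals $\sum_e w_ef_e(j_e)$. Let $j_0$ be the smallest minimizer of $f$, let $f_0=f(j_0)$, and let $h=g+f_0$. The function $h$ is nondecreasing, and

$$h\le2f,\qquad \beta(r-j_0)\le f_0,\qquad f_0\le h\le2f_0\ \text{ on }[0,j_0]. \tag{2}$$

**The relaxation.** Each node has a probability vector $y_v$ on the colors, which is fixed if the node is pinned. Each hyperedge has a probability vector $q_e$ on $\{0,\dots,|e|\}$. We minimize $\sum_e w_e\sum_jq_{e,j}f_e(j)$ subject to

$$0\le p_{e,j,v}\le q_{e,j},\qquad \sum_{v\in e}p_{e,j,v}=j\,q_{e,j},\qquad \sum_jp_{e,j,v}=1-y_v^{\ell(e)}. \tag{3}$$

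This LP has polynomial size. A vector in $[0,1]^e$ with integer sum $j$ is an average of indicators of $j$-sets. Hence a feasible solution describes, for each $e$, a random set $M_e\subseteq e$ with $\Pr[v\in M_e]=1-y_v^{\ell(e)}$. The LP charges $w_e\,\mathbb Ef_e(|M_e|)$ for that hyperedge.

### 2.1 Two natural roundings and where they fail

One option is to sample each node's color from $y_v$. Take $g(j)=\lceil\sqrt j\rceil$ and $\beta=0$, and let $M_e$ be all of $e$ with probability $1/r$ and empty otherwise. The LP charges $O(r^{-1/2})$, while sampling costs at least $1-1/\mathrm e$.

Another option is to give each node its most likely color. Take $g(j)=H_r-H_{r-j}$, where $H_i$ is the $i$th harmonic number, and let $M_e$ be a uniform set of size $2r/3$. With two colors, the LP charges at most $\ln3$, while this rounding costs $H_r$.

So neither rule keeps every hyperedge near its LP cost when both penalties occur. Section 5 shows that a rule between them does.

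### 2.2 Damped rounding

Fix a tolerance $A\ge1$. For $x\in[0,1/2]$, let $\theta(x)$ be the least $\theta\in[0,1/2]\cup\{1\}$ such that

$$h(b-\theta s)\le A\,h(b-s) \tag{4}$$

for all $g\in\Gamma$ and all integers $b\le r$ and $1\le s\le xb$ with $b-s\ge j_0$. Informally, when at most an $x$ fraction of a group is retained, it is safe to shrink that part by the factor $\theta(x)$. The function $\theta$ is nondecreasing, and $\theta(0)=0$.

*Damped rounding* treats the nodes independently, as follows.

- If no color has $y_v^c>1/2$, sample the color of $v$ from $y_v$.
- If $y_v^c=1-x>1/2$, then with probability $\theta(x)^{13}$ sample from $y_v$, and otherwise choose $c$.

**Algorithm 1**

1. Solve the LP (3).
2. For $A=2,4,8,\dots$, compute $\theta$ for the penalties in the instance, and derandomize damped rounding by conditional expectations.
3. Return the cheapest clustering found.

Step 2 stops once $A$ exceeds every ratio of two positive entries of a table $h_e$, since $\theta$ no longer changes after that. Each value of $\theta$ is found by inverting polynomially many piecewise linear functions. Each conditional expectation is found by dynamic programming over the members of a hyperedge. The algorithm thus runs in deterministic polynomial time, and it does not need to know $\Gamma$.

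**The quantity that governs approximability.** A *window* is a triple $(g,a,n)$ with $g\in\Gamma$ and integers $a\ge0$, $n\ge1$, $a+n\le r$. It represents a hyperedge with $a$ displaced members, $n$ undecided members, and all others retained. Let $Q(x,\phi)$ be the least $Q\ge1$ such that

$$\mathbb Ef(a+\mathrm{Bin}(n,\phi))\le Q\cdot\mathbb Ef(a+J)$$

for every window and every random $J\in\{0,\dots,n\}$ with mean $xn$. Set $Q(x,\phi)=\infty$ if there is no such number. Define

$$\rho(\Gamma,\beta)=\sup_{0<x<1}\ \inf_{0\le\phi\le1}\ \max\{Q(x,\phi),\,Q(1-x,1-\phi)\}.$$

This formula involves only one hyperedge at a time.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every family $\Gamma$ and every rational $\beta\ge0$, with $\rho=\rho(\Gamma,\beta)$.*

*(a) If $\rho<\infty$, then for any number of colors, Algorithm 1 returns a clustering of cost at most $(2\rho)^C$ times the LP value.*

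*(b) Assume the UGC. If $\alpha\ge1$ and $(2\alpha)^C<\rho$, then approximating (1) within $\alpha$ is NP-hard for every fixed $k\ge2$, on weighted instances with pinned nodes. When $\beta=0$, no pinned nodes are needed.*

The proof occupies the next two sections.

## 3 Bounding the Penalties that Permit an Approximation

We show that if the problem is not hard, then its penalties obey several inequalities involving $\theta$.

### 3.1 Tests and hardness

A *test* of bias $\xi\in(0,1)$ consists of a window $(g,a,n)$, a color in $\{1,2\}$, and a distribution $\nu$ on $\{0,1\}^n$ whose marginals all equal $\xi$. Bit 1 stands for color 2. Thus $\mathbf z\in\{0,1\}^n$ displaces $j(\mathbf z)=a+|\mathbf z|$ members in a test of color 1, and $j(\mathbf z)=a+n-|\mathbf z|$ members in a test of color 2. The *price* of the test is $\mathbb E_\nu f(j(\mathbf z))$.

Given $F\colon\{0,1\}^R\to[0,1]$, draw an $n\times R$ matrix whose columns are independent samples of $\nu$, and call its rows $X_1,\dots,X_n$. Form $\mathbf z^F$ by setting bit $i$ to 1 independently with probability $F(X_i)$. The *loss* of $F$ on the test is $\mathbb Eg(j(\mathbf z^F))$.

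Means and influences of $F$ refer to the $\xi$-biased product measure. The influence of a coordinate is the expected variance of $F$ given the other coordinates. We call $F$ *$\tau$-regular* if all its influences are at most $\tau$.

For $\alpha\ge1$, call $(\Gamma,\beta)$ *$\alpha$-roundable* if, for any two tests of equal bias and any $\tau>0$, some $\tau$-regular $F$ has loss at most $\alpha\cdot\text{price}+\tau$ on both. This property passes to subfamilies.

**Observation 2.** *If $\rho(\Gamma,\beta)<\alpha$, then $(\Gamma,\beta)$ is $\alpha$-roundable.*

Indeed, $g\le f$, so we may take $F$ to be the constant $\phi$ supplied by the definition of $\rho$.

**Theorem 3.** *Assume the UGC. If $(\Gamma,\beta)$ is not $5\alpha$-roundable, then approximating (1) within $\alpha$ is NP-hard for every fixed $k\ge2$. No pinned nodes are needed when $\beta=0$.*

**Proof.** Fix two tests and a $\tau$ that witness the failure. For each of the two tests $\mathcal T$, put $D_{\mathcal T}=5\alpha\cdot\text{price}(\mathcal T)+\tau$. In this proof, $O(\cdot)$ may depend on these fixed objects.

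A unique game is a bipartite graph in which each edge $uv$ has a bijection $\pi_{uv}$ from the $R$ labels of the right vertex $v$ to those of the left vertex $u$. The UGC says that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$. Choose a small $\gamma>0$, a large integer $S$, and then $\eta<\min(\gamma,\tau^2\gamma/8)$.

Create a node $(v,X,i)$ for each right vertex $v$, each $X\in\{0,1\}^R$, and each $i\in\{1,\dots,S\}$. For each test $\mathcal T$, generate a random hyperedge with the color and penalty of $\mathcal T$ as follows.

1. Choose a left vertex $u$ with probability proportional to its degree, and draw the test matrix.
2. For each row $X$, independently choose a neighbor $v$ of $u$ and an index $i$. Resample each bit of $X$ with probability $\gamma$, from the $\xi$-biased distribution, to get $\tilde X$. Include the node $(v,\tilde X\circ\pi_{uv},i)$.
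3. Add $a$ nodes pinned to the other color of $\{1,2\}$ and $r-a-n$ nodes pinned to the color of the test.

The weight of an outcome is its probability divided by $D_{\mathcal T}$, approximated by a rational with arbitrarily small relative error. Discard outcomes with a repeated node. They have probability $O(1/S)$.

Suppose a labeling has value at least $1-\eta$. Give $(v,X,i)$ color 2 if $X$ has a 1 at the label of $v$, and color 1 otherwise. Except with probability $O(\gamma)$, the bits seen by a hyperedge form one column of its matrix. The cost is therefore at most $2/(5\alpha)+O(\gamma)$.

Now suppose the game has value at most $\eta$, and fix any clustering. Let $F_v(X)$ be the probability that $(v,\tilde X,i)$ has color 2, and let $F_u(X)=\mathbb E_vF_v(X\circ\pi_{uv})$. Because of the resampling, the influences of $F_v$ sum to at most $1/\gamma$.

If a coordinate has influence above $\tau$ on $F_u$, then by convexity the corresponding coordinate has influence at least $\tau/2$ on $F_v$ for at least a $\tau/2$ fraction of the neighbors $v$. Each $F_v$ has at most $2/(\tau\gamma)$ such coordinates. If $F_u$ failed to be $\tau$-regular with probability at least $1/2$, then labeling vertices by random influential coordinates would give value at least $\tau^2\gamma/8>\eta$.

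So with probability at least $1/2$, the function $F_u$ is $\tau$-regular and has loss above $D_{\mathcal T}$ on one of the tests. Treating any extra colors as color 1 can only lower the penalties. Hence the clustering costs at least $1/2-O(1/S)$. The gap exceeds $\alpha$ for suitable $\gamma$ and $S$.

Finally, let $\beta=0$, and take a nonzero $g'\in\Gamma$, of size $r'$. For $c=1,2$, create a pool of $S$ nodes, and make each of its $r'$-subsets a hyperedge with color $c$, penalty $g'$, and weight $1/g'(r')$. In step 3, draw random pool nodes in place of pinned nodes. The intended clustering pays nothing for the pools. A clustering of cost below 1 miscolors fewer than $r'$ nodes in each pool, which changes the lower bound by $O(1/S)$. $\Box$

### 3.2 Growth of roundable penalties

From here through Lemma 10, assume that $(\Gamma,\beta)$ is $\alpha$-roundable, and define $\theta$ with a tolerance $A\ge5\alpha$. We write $P\preceq P'$ if $P\le A^{O(1)}P'$ with an absolute constant in the exponent.

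We use two results of Mossel [19, Theorem 1.14 and Proposition 1.15]. In both, the column distribution is fixed, and $o(1)$ tends to zero with $\tau$, uniformly in $R$ and the functions.

**(M1)** If $\nu$ is pairwise independent with full support, and $F$ is $\tau$-regular with mean $\mu$, then $\mathbf z^F$ is within $o(1)$ in distribution of independent bits of mean $\mu$.

**(M2)** Let $(X,T)$ consist of $R$ independent copies of a pair of nonconstant bits whose correlation has absolute value $\omega<1$. Let $F$ be $\tau$-regular with mean $\mu$, and let $F'$ be any $[0,1]$-valued function with mean $\mu'$. Consider the probability that two $\omega$-correlated standard Gaussians lie in half-lines of measures $\mu$ and $\mu'$. Up to $o(1)$, the value $\mathbb E[F(X)F'(T)]$ is at least this probability for oppositely directed half-lines, and at most this probability for equally directed ones.

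For $\mu=\mu'=1/2$, the lower bound in (M2) is $\arccos(\omega)/(2\pi)$. In general, hypercontractivity and its reverse form [24, 25] give

$$(\mu\mu')^{1/(1-\omega)}-o(1)\le\mathbb E[F(X)F'(T)]\le(\mu\mu')^{1/(1+\omega)}+o(1). \tag{5}$$

These bounds remain valid if $\omega$ is replaced by a larger number below 1.

The next lemma lets a steep penalty constrain every other penalty in the family.

**Lemma 4.** *Consider a test of color 1 and bias $\xi$ with $r-a-\xi n\le2(r-j_0)$. Let $\mu=\theta(x)\xi/8$ for some $x\le\min(\xi,1/2)$. If $\xi=1/2$, we may instead take $\mu=1/2$. Then for every $\tau>0$ there is a $\tau$-regular $F$ with mean $\mu$ and*

$$\mathbb Eh(a+|\mathbf z^F|)\le A\,\mathbb E_\nu h(a+|\mathbf z|)+\tau.$$

**Proof.** By (2), a test that retains at most $2(r-j_0)$ members on average has price at most $2\,\mathbb E_\nu h(j(\mathbf z))$. So it suffices to find a regular $F$ of mean $\mu$ with loss at most $\alpha\cdot\text{price}+\tau$. Scaling $F$ down lowers its influences and its loss on a test of color 1. Thus mean at least $\mu$ is enough, and there is nothing to prove if $\mu=0$.

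For $\mu=\xi=1/2$, pair the test with its mirror image, which has color 2 and complemented bits. If $F$ is good for both tests, then so is $1-F(\bar X)$. One of the two functions has mean at least $1/2$.

Otherwise, let $\theta'=\theta(x)/2$. By minimality of $\theta(x)$, there are a penalty $\tilde g\in\Gamma$ and integers $b,s$ as in (4) with $\tilde h(b-\theta's)>A\tilde h(b-s)$. Consequently,

$$\tilde g(b-\theta's)>(A-1)\tilde h(b-s)\ge4\alpha\tilde h(b-s).$$

Let $\tilde n=\lceil s/\xi\rceil$, so that $\tilde n\le b$ and $s\le\xi\tilde n\le2s$. Our second test has color 2 and window $(\tilde g,b-\tilde n,\tilde n)$. Its distribution is symmetric, has bias $\xi$, and has $\lfloor\xi\tilde n\rfloor$ or $\lceil\xi\tilde n\rceil$ ones. It always displaces at most $b-s$ members. On average it retains at most $\tilde r-b+2s\le2(\tilde r-\tilde j_0)$ members. Its price is therefore at most $2\tilde h(b-s)$.

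If $F$ has mean below $\mu=\theta'\xi/4$, then $\mathbb E|\mathbf z^F|<\theta's/2$ in the second test. By Markov's inequality, the loss is at least $\tilde g(b-\theta's)/2$, which exceeds $\alpha$ times the price by a fixed positive amount. Roundability for the two tests, with a small enough $\tau$, thus gives a function of mean at least $\mu$. $\Box$

For integers $d\ge2$ and $l\ge1$, let $P(d,l)$ be the following distribution on $n=ld+1$ bits. With probability $n/(d(l+1))$, the ones form a uniform set of size $l+1$. Otherwise there are no ones. Each bit is 1 with probability $1/d$, and any two bits are both 1 with probability $1/d^2$. Hence the bits are pairwise independent.

**Lemma 5.** *Let $g\in\Gamma$, and let $j\ge\max(1,j_0)$ be an integer.*

*(a) For integers $1\le t\le m=\min(j,r-j)$, we have $h(j+t)\preceq \mathrm e^{t^2/(6m)}h(j)$.*

*(b) For integers $j\le z\le r$, we have $h(z)\le A^{O(1+\log(z/j))}\mathrm e^{(z-j)/6}h(j)$.*

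*(c) If $d\ge2$ is an integer and $n=jd+1\le r$, then $(\theta(1/d)/(8d))^n\,h(n)\preceq h(j)$.*

**Proof.** Mix $P(d,l)$ with a small amount of the product measure of bias $1/d$, and apply Lemma 4 and (M1). Let $\tau$ tend to zero, and then the amount mixed in. This gives

$$\mathbb Eh(a+\mathrm{Bin}(ld+1,\mu))\le A\,h(a+l+1) \tag{6}$$

whenever the window and $\mu$ satisfy the hypotheses of Lemma 4.

Take $d=2$, $\mu=1/2$, and $a=j-l-1$, where $1\le l\le\min(j-1,r-j)$. The mean number retained is $r-j+1/2\le2(r-j_0)$, as required. A standard binomial estimate gives absolute constants $c_1,C_1>0$ such that $\Pr[\mathrm{Bin}(2l+1,1/2)\ge l+1+t]\ge c_1\mathrm e^{-C_1t^2/l}$ for $0\le t\le l$. Thus

$$h(j+t)\preceq \mathrm e^{C_1t^2/l}h(j)\qquad(0\le t\le l). \tag{7}$$

Taking $l=t=1$ proves the *unit step* $h(j+1)\preceq h(j)$ for $2\le j<r$.

For $j=1<r$, use the window $(g,0,2)$ and two unbiased bits that agree with probability $\delta=(8A)^{-2}$. Since $\arccos(1-2\delta)\ge2\sqrt\delta$, Lemma 4 and (M2) give

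$$\sqrt\delta\,h(2)/4\le A\,(h(1)+\delta h(2)).$$

Hence $h(2)\le64A^2h(1)$, and the unit step holds here too.

For (a), fix an absolute constant $N\ge2$ with $2C_1H_N/N\le1/6$. Move from $j$ to $j+t$ by $N$ steps of length $\lfloor t/N\rfloor$, followed by fewer than $N$ unit steps. If the long steps have positive length, then $m\ge2$. The $i$th long step from the end starts at a point $j'$ with $j'-1\ge m/2$ and $r-j'\ge im/N$. So (7) applies there with $l=\min(j'-1,r-j')\ge im/(2N)$. The exponents sum to at most

$$\sum_{i=1}^N C_1\frac{(t/N)^2}{im/(2N)}\le\frac{t^2}{6m}.$$

For (b), apply (a) repeatedly, moving from $j'$ to $\min(2j',z)$. A step of length $t$ contributes a factor of at most $A^{O(1)}\mathrm e^{t/6}$.

For (c), use (6) with $a=0$, $l=j$, and $\mu=\theta(1/d)/(8d)$. Keep only the event that all $n$ bits are 1, and apply a unit step to the right side. $\Box$

Define $x_*=\sup\{x\in[0,1/2]:\theta(x)\le1/2\}$. Then $\theta(x)=1$ for $x>x_*$.

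**Lemma 6.** *The following hold for real arguments.*

*(a) If $x\in[0,1/2]$, $0\le b\le r$, and $0\le s\le xb$, then $h(b-\theta(x)s)\preceq h(b-s)$.*

*(b) If $0\le u\le u'\le r$ and $u'-u\le3\min(x_*u,\,r-u')$, then $h(u')\preceq h(u)$.*

**Proof.** For (a), the case $b\le j_0$ follows from (2). If $b-s<j_0<b$, then reducing $s$ to $b-j_0$ does not lower the left side and at most doubles the right side. So assume $b-s\ge j_0$.

If $b-s<1$, then $j_0=0$ and $b\le2(b-s)<2$. Since $h$ is affine on $[0,1]$, we have $h(\min(b,1))\le2h(b-s)$, and at most one unit step gives $h(b)\preceq h(b-s)$. If $b-s\ge1$, then (4) bounds the left side by $A\,h(\lceil b\rceil-\lfloor s\rfloor)$. At most two unit steps from $\lfloor b-s\rfloor$ finish the proof.

For (b), take $x=x_*/2$, so that $\theta(x)\le1/2$. Divide $[u,u']$ into 12 steps of equal length $t$. For a step starting at $u''$, apply (a) with $b=u''+2t$ and $s=2t$. The hypothesis gives $b\le r$ and $s\le xu\le xb$. $\Box$

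### 3.3 Damping compensates for concavity

The damping was chosen to suit the steep parts of the penalties. The next lemma shows that it is also strong enough for all their concave parts.

**Lemma 7.** *Let $g\in\Gamma$, let $a\ge j_0$ be an integer, and let $0\le n\le r-a$ be real. If $0<x\le1/2$ and $x^2\le p\le1$, then*

$$h(a+\theta(x)^{12}pn)\preceq h(a)+p\,h(a+n).$$

**Proof.** Write $G(t)=h(a+t)$ and $\theta=\theta(x)$. We may assume $\theta>0$. We will show, for a small absolute constant $p_0$, that

$$G(2^{-22}\theta^6pn)\preceq G(0)+pG(n)\qquad(4x\le p\le p_0). \tag{8}$$

Applying (8) to $2^{22}p$ gives $G(\theta^6pn)\preceq G(0)+pG(n)$ for all $p\in[x,1]$, since this inequality is trivial when $p>2^{-22}p_0$. Applying that inequality twice, with $\sqrt p$ in place of $p$, proves the lemma.

For $n<16$ and any $p\in[0,1]$, we have $G(pn)\le G(0)+16pG(n)$. This follows from monotonicity if $pn\ge1$, and otherwise from the fact that $G$ is affine on $[0,1]$. So assume $n\ge16$.

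*The test.* Let $d\ge4$ be an integer with $nd/4\le r-a$, and let $dx\le p<1$. Put $l=\lfloor n/8\rfloor$ and $N=ld+1$, so that $nd/16\le N\le nd/4$. Use the window $(g,a,N)$ with color 1. A column is *active* with probability $p$, in which case it is drawn from $P(d,l)$. Otherwise it is zero.

The bias is $p/d$, and a column has at most $l+1\le n$ ones. Lemma 4 supplies a $\tau$-regular $F$ with mean $\mu=\theta p/(8d)$. Note that $N\mu\ge2^{-7}\theta pn$.

Let $T$ record the active columns, and put $Y=\mathbb E[F(X_1)\mid T]$. Given $T$, the count $Z=|\mathbf z^F|$ is a sum of pairwise independent bits with mean $u=NY$, so its second moment is at most $u^2+u$. The Paley–Zygmund inequality gives $\Pr[Z\ge u/2\mid T]\ge1/8$ if $u\ge1$, and $\Pr[Z\ge1\mid T]\ge u/2$ if $u<1$. In both cases $\mathbb E[G(Z)\mid T]\ge G(u/2)/8$. Therefore

$$\mathbb EG(NY/2)\le8A\,(G(0)+pG(n))+o(1). \tag{9}$$

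An entry of $X_1$ and the corresponding entry of $T$ have squared correlation $(1-p)/(d-p)\le1/d$. We can thus use (5) with $\omega=d^{-1/2}\le1/2$, for which $1/(1-\omega)\le1+2\omega$.

Let $B$ be the event $Y<\mu^{1+2\omega}/4$. If $\Pr[B]>1/2$, then (5) gives $\mathbb E[Y\mathbf 1_B]\ge\mu^{1+2\omega}\Pr[B]/2-o(1)$. For small $\tau$, this contradicts the definition of $B$. Hence $\Pr[B]\le1/2$, and letting $\tau\to0$ in (9) yields

$$G\big(2^{-10}\theta pn\,\mu^{2/\sqrt d}\big)\le16A\,(G(0)+pG(n)). \tag{10}$$

By the earlier remark, (10) also holds for $n<16$. We now prove (8) in two cases.

*Case 1: $\theta<p^{1/4}$.* Take $d=4$. Then $\mu=\theta p/32\ge\theta^5/32$, so (10) implies (8).

*Case 2: $\theta\ge p^{1/4}$.* We need (10) with a large $d$, but the hyperedge may have no room for that test. We first use $d=4$ to pass to a shorter window.

With $\mu=\theta p/32$, the event $Y>8\sqrt\mu$ has probability at most $\sqrt\mu/8$. By (5), it contributes at most $(\mu^{3/2}/8)^{2/3}+o(1)=\mu/4+o(1)$ to $\mathbb EY=\mu$. The event $Y<\mu/4$ contributes at most $\mu/4$. So for small $\tau$, values in $I=[\mu/4,8\sqrt\mu]\subseteq(0,1]$ contribute at least $\mu/4$.

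Choose $t\in I$ to minimize $G(Nt/2)/t$. Put $p_1=\mu/(8t)$ and $n_1=Nt/2$. Then (9) gives

$$p_1G(n_1)\le4A\,(G(0)+pG(n)), \tag{11}$$

and we have

$$\sqrt\mu/64\le p_1\le1/2,\qquad n_1\le4n\sqrt\mu,\qquad p_1n_1\ge2^{-11}\theta pn.$$

Let $d_1=\lceil p^{-1/4}\rceil$. Since $\theta\ge p^{1/4}$, we have $p_1/d_1=\Omega(p^{7/8})$. If $p_0$ is small enough, then $d_1\ge4$, $n_1d_1/4\le n$, and $p_1/d_1\ge p\ge x$. So (10) applies to $(p_1,d_1,n_1)$.

The corresponding mean is $\mu_1=\theta p_1/(8d_1)\ge p^2$. Again for small $p_0$, we get $\mu_1^{2/\sqrt{d_1}}\ge p^{4p^{1/8}}\ge1/2$. Therefore

$$G(2^{-22}\theta^2pn)\le16A\,(G(0)+p_1G(n_1)).$$

Together with (11), this proves (8). $\Box$

## 4 Bounding the Cost of Damped Rounding

We now show that the necessary conditions of Section 3 are sufficient.

**Theorem 8.** *Suppose $(\Gamma,\beta)$ is $\alpha$-roundable and $A\ge5\alpha$. For every feasible LP solution and every hyperedge $e$, damped rounding satisfies $\mathbb Ef_e(j_e)\preceq\mathbb Ef_e(|M_e|)$.*

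Fix a hyperedge with members $1,\dots,r$ and random set $M$. Put $x_i=\Pr[i\in M]$ and $y_i=1-x_i$. Let $U=\{i:x_i<1/2\}$, and let $W$ contain the other members. Since $\theta$ is nondecreasing, the rounding displaces member $i$ with probability at most

$$\theta(x_i)^{13}x_i\quad(i\in U),\qquad\qquad 1-\theta(y_i)^{13}y_i\quad(i\in W). \tag{12}$$

It retains member $i$ with probability at most $2y_i$, so the expected regularization term is at most twice its LP value.

Let $Z$ be the number of members displaced by the rounding, and fix any $\Lambda>\mathbb Eh(|M|)$. Since $g\le h\le2f$, Theorem 8 follows once we show $\mathbb Eh(Z)\preceq\Lambda$. We bound the cost at the mean first, and then the fluctuations.

Put $\sigma_i=\theta(x_i)^{12}$ on $U$ and $\sigma_i=1$ on $W$. Define

$$u_1=\sum_i\sigma_ix_i,\qquad u_2=u_1+\sum_{i\in W}(1-\theta(y_i)^{13})\,y_i.$$

By (12), $\mathbb EZ\le u_2\le r$.

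**Lemma 9.** $h(u_2)\preceq\Lambda$.

**Proof.** We first treat $u_1$. Let $a\le r$ be the largest integer with $h(a)\le16\Lambda$. Then $a\ge j_0$ by (2), and $\Pr[|M|>a]\le1/16$. For integers $a<t\le r$, put

$$p_t=4\Lambda/h(t)<1/4,\qquad \vartheta_t=\theta(\sqrt{p_t})^{12}.$$

Let $\Delta=\max_t\vartheta_tp_t(t-a)$, with $\Delta=0$ if $a=r$. Lemma 7 gives $h(a+\Delta)\preceq\Lambda$.

The number $u_1$ is the expected $\sigma$-weight of $M$. When $|M|=t>a$, call a member $i\in M$ *heavy* if $\sigma_i>\vartheta_t$. The other members of $M$ weigh at most

$$\vartheta_tt\le a+\Delta/p_t=a+\Delta\,h(t)/(4\Lambda).$$

When $|M|\le a$, no member is heavy and $M$ weighs at most $a$. So the members that are not heavy contribute at most $a+\Delta/4$ in expectation.

If $i$ is heavy, then $\vartheta_t<1$, so $\sqrt{p_t}\le x_*$. Also $\sqrt{p_t}<x_i$, by monotonicity of $\theta$ if $i\in U$ and trivially if $i\in W$. Thus $h(|M|)\ge4\Lambda/(x_*x_i)$. By Markov's inequality, $i$ is heavy with probability at most $x_*x_i/4$. Summing over $i$ gives

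$$u_1\le a+\Delta/4+x_*u_1/4.$$

If $u_1\le a+\Delta$, then $h(u_1)\preceq\Lambda$. Otherwise $u_1-a\le x_*u_1/3$, which implies $u_1-a\le x_*a$ because $x_*\le1/2$. Also $u_1\le\mathbb E|M|\le a+(r-a)/16$, so $u_1-a\le r-u_1$. Lemma 6(b) now gives $h(u_1)\preceq h(a)\preceq\Lambda$.

It remains to show $h(u_2)\preceq h(u_1)$. Let $s=\sum_{i\in W}y_i$. We may assume $s>0$. Put $\bar y=s/|W|$ and $b=u_1+s$. Then $|W|\le b\le r$ and $|W|\le2u_1$.

Suppose $\bar y>2x_*$. Only members with $y_i\le x_*$ contribute to $u_2-u_1$. Hence $u_2-u_1\le x_*|W|\le\min(2x_*u_1,s/2)$, and $r-u_2\ge b-u_2\ge s/2$. Lemma 6(b) applies.

Suppose instead that $\bar y\le2x_*$. Then $s\le4x_*u_1$, so Lemma 6(b) gives $h(b-s/4)\preceq h(u_1)$. Let $x=\bar y/4$. Members with $y_i<x$ contribute at most $s/4$ to $s$, so $u_2\le b-\theta(x)^{13}s/4$. Since $s/4=x|W|\le xb$, thirteen applications of Lemma 6(a) give $h(u_2)\preceq h(b-s/4)$. $\Box$

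**Lemma 10.** $\mathbb Eh(Z)\preceq\Lambda$.

**Proof.** First suppose $j_0=0$ and $u_2\le1/A$. Independence gives $\Pr[Z\ge z]\le u_2^z/z!$. By Lemma 5(b),

$$\mathbb Eh(Z)\le h(0)+u_2h(1)\sum_{z\ge1}\frac{A^{O(1+\log z)-(z-1)}\,\mathrm e^{z/6}}{z!}\preceq h(0)+u_2h(1)\le2h(u_2).$$

Lemma 9 finishes this case.

In all other cases, $h(\max(1,\lceil u_2\rceil))\preceq\Lambda$. This follows from (2) if $j_0\ge\max(1,u_2)$. It follows from Lemma 9 and a unit step if $u_2\ge\max(1,j_0)$. In the remaining case, $1/A<u_2<1$ and $h(1)\le Ah(u_2)$.

Let $j$ be the maximum of $1$, $\lceil u_2\rceil$, and the largest integer at which $h$ is at most $A\Lambda$. Then

$$j\ge\max(1,j_0,u_2),\qquad h(j)\preceq\Lambda,\qquad \Pr[|M|>j]\le1/A.$$

We may assume $j<r$. Put $m=\min(j,r-j)$. Raising the displacement probabilities until their sum is $j$ gives a count with variance at most $m$. Bernstein's inequality therefore gives

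$$\Pr[Z\ge j+t]\le\exp\left(-\frac{t^2}{3\max(m,t)}\right)\qquad(t\ge0). \tag{13}$$

Outcomes with $Z\le j$ contribute at most $h(j)$. By Lemma 5(a) and (13), those with $j<Z\le j+m$ contribute at most

$$A^{O(1)}h(j)\,\mathbb E\big[\mathrm e^{(Z-j)^2/(6m)}\,\mathbf 1_{j<Z\le j+m}\big]\le2A^{O(1)}h(j).$$

Larger outcomes exist only if $m=j$. It now suffices to prove

$$h(z)\Pr[Z\ge z]\preceq\mathrm e^{-z/12}h(j)\qquad(2j<z\le r) \tag{14}$$

and sum over $z$. Put $\lambda=z/j$.

If $\lambda\le128$, then (14) follows from (13) and Lemma 5(b).

If $\lambda>\max(128,A)$, then the Chernoff bound gives $\Pr[Z\ge z]\le(\mathrm e/\lambda)^z$. Lemma 5(b) gives $h(z)\le\lambda^{O(\log\lambda)}\mathrm e^{z/6}h(j)=O(\mathrm e^{7z/6})h(j)$, since $\lambda\le z$. These imply (14).

Finally, let $128<\lambda\le A$. Put $d=\lfloor\lambda/8\rfloor$ and $\theta=\theta(1/d)$. A member with $x_i>1/d$ satisfies

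$$\Pr[i\in M,\ |M|\le j]\ge1/d-1/A\ge1/(2d).$$

There are thus at most $2dj\le z/4$ such members. By (12), the displacement probabilities of the other members sum to at most $\theta u_1\le\theta j$. The Chernoff bound gives

$$\Pr[Z\ge z]\le(4\theta/\lambda)^{3z/4}.$$

We are done if $\theta=0$. Otherwise, $n=jd+1$ lies in $[z/16,z/4]$, and parts (b) and (c) of Lemma 5 give

$$h(z)\preceq\mathrm e^{z/6}h(n)\preceq\mathrm e^{z/6}(\lambda/\theta)^{z/4}h(j).$$

Multiplying the two bounds proves (14), because $\mathrm e^{1/6}4^{3/4}\sqrt{\theta/\lambda}<1/2$. $\Box$

This completes the proof of Theorem 8.

**Proof of Theorem 1.** For (a), the penalties in the instance form a $2\rho$-roundable family by Observation 2. Algorithm 1 tries the function $\theta$ belonging to a power of two $A\in[10\rho,20\rho]$. Sum Theorem 8 over the hyperedges.

For (b), suppose $(\Gamma,\beta)$ is $5\alpha$-roundable, and take $A=25\alpha$. With two colors, damped rounding displaces a member of marginal $x$ with some probability $\phi(x)$, where $\phi(0)=0$ and $\phi(1-x)=1-\phi(x)$. Given a window and a random $J$, let $M$ consist of the $a$ displaced members and a uniform $J$-subset of the undecided ones. Theorem 8 shows that $Q(x,\phi(x))\le A^{O(1)}$ for all $x$. Hence $\rho\le(2\alpha)^C$ if $C$ is large enough.

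So if $\rho>(2\alpha)^C$, the pair $(\Gamma,\beta)$ is not $5\alpha$-roundable, and Theorem 3 applies. $\Box$

## 5 Consequences for Specific Penalties

The guarantee of [1] is one constant that holds for all hyperedge sizes and all $\beta$. We now identify the size-independent penalties with such a guarantee, and then look at two examples more closely.

Let $g\colon\mathbb N\to\mathbb Q_{\ge0}$ be nondecreasing with $g(0)=0$, and let $\Gamma_g$ contain its restrictions to all sizes. Consider two conditions, each for some constant $K$ and all integers $j\ge0$:

- **(D)** $g(2j)\le Kg(j)$.
- **(S)** $g(j+\lceil\sqrt j\rceil)\le Kg(j)$, and $\psi(j)\le g(j)\le K\psi(j)$ for some convex function $\psi$.

**Theorem 11.** *If (D) or (S) holds, then Algorithm 1 has a constant ratio for $\Gamma_g$, independent of $\beta$ and $k$. Otherwise, assuming the UGC, every constant ratio is NP-hard on weighted instances with $\beta=0$, two colors, and no pinned nodes.*

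**Proof.** Suppose (D) holds. By symmetry it is enough to consider $x\le1/2$ in the definition of $\rho$, and we take $\phi=0$. Then $Q(x,0)\le2$. If $\mathbb EJ\ge n/2$, then $J\ge n/4$ with probability at least $1/3$, and on this event $g(a+n)\le K^2g(a+J)$. So $Q(1-x,1)\le\max(1,3K^2)$.

Suppose (S) holds, and take $\phi=x$, which preserves the expected regularization term. Let $Z=a+\mathrm{Bin}(n,x)$ and $u=\mathbb EZ$. Jensen's inequality, applied to the linear interpolation of $\psi$, gives $\mathbb Eg(a+J)\ge g(u)/K$. It remains to show that $\mathbb Eg(Z)=O(g(u))$.

For $j\ge1$, the step from $j$ to $j+\lceil\sqrt j\rceil$ raises $\sqrt j$ by at least $\sqrt2-1$. So there is a constant $K'$ with

$$g(z)\le\mathrm e^{K'(1+\sqrt z-\sqrt u)}g(u)\qquad(z\ge u\ge1).$$

If $u\ge1$, combine this with $\sqrt z-\sqrt u\le(z-u)/\sqrt u$ and $\mathbb E\,\mathrm e^{K'(Z-u)/\sqrt u}\le\exp(K'^2\mathrm e^{K'})$. If $u<1$, then $\mathbb Eg(Z)\le\sum_{z\ge1}g(z)u^z/z!=O(ug(1))=O(g(u))$. Under either condition, $\rho$ is thus bounded uniformly in $\beta$, and Theorem 1(a) applies.

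Conversely, suppose $\rho(\Gamma_g,0)<\infty$. Then Section 3 applies with $h=g$ and $j_0=0$, and $r$ may be taken as large as we like. If $x_*>0$, Lemma 6(b) gives $g((1+x_*)u)\preceq g(u)$, which implies (D).

If $x_*=0$, Lemma 7 gives $g(a+pn)\preceq g(a)+pg(a+n)$ for all integers $a,n\ge0$ and all $p\in(0,1]$. It follows that

$$g(a+pn)\preceq(1-p)g(a)+pg(a+n),$$

directly for $p\le1/2$ and by monotonicity for $p>1/2$. The greatest convex minorant of $g$ is the infimum of these chords, so it is within a constant factor of $g$. Lemma 5(a) with $r=2j$ gives the other half of (S).

Hence $\rho(\Gamma_g,0)=\infty$ when both conditions fail, and Theorem 1(b) applies. $\Box$

Every concave penalty and every power $j^p$ with $p>0$ satisfies (D). The penalty $\exp(j^\gamma)-1$ satisfies (S) for $0<\gamma\le1/2$ and neither condition for $\gamma>1/2$. In these last two examples, values may be rounded up to integers without affecting the conditions.

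**Case Study I: tolerating a few absences.** Fix an integer $t\ge1$, and let $g(j)$ be 0 for $j\le t$ and 1 for $j>t$. For $0<\beta\le1$, we claim that

$$\frac1{4\beta}\le\rho(\Gamma_g,\beta)\le\frac2\beta.$$

For the upper bound, take $\phi=x$, and note that $g\le1$ and $f\ge\beta$ whenever $r>t$. For the lower bound, take $r=t+1$, $a=t-1$, $n=2$, $x=1/2$, and $J=1$. Then $f(a+J)=\beta$. One of $\phi$ and $1-\phi$ is at least $1/2$, and it displaces both undecided members with probability at least $1/4$.

With pins allowed, and under the UGC and P $\ne$ NP, the best ratio is therefore $\beta^{-\Theta(1)}$ as $\beta\to0$. Once even one absence is tolerated, it is the diversity term that makes a constant ratio possible.

**Case Study II: a family that calls for partial damping.** Let $\Gamma$ contain both penalties from Section 2.1, in all sizes. For $x\le1/2$, take $\phi=x^2$. This at most doubles the regularization term.

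For the first penalty, we may replace $\lceil\sqrt j\rceil$ by $\sqrt j$ at the loss of a factor 2. Concavity gives

$$\mathbb E\sqrt{a+\mathrm{Bin}(n,x^2)}\le\sqrt a+x\sqrt n\le2\,\mathbb E\sqrt{a+J}.$$

At marginal $1-x$, even $\sqrt{a+n}$ is at most $2\,\mathbb E\sqrt{a+J}$.

For the harmonic penalty, let $\kappa$ be the mean fraction of members retained before rounding, and put $L=\min(\ln(1/\kappa),\ln(r+1))$. Since $H_r-H_i\ge\ln\frac{r+1}{i+1}$, Jensen's inequality shows that the cost before rounding is at least

$$\ln\frac{r+1}{\kappa r+1}=\int_\kappa^1\frac{r\,ds}{sr+1}\ge L/3.$$

The rounding retains each member with probability at least the square of its original probability. So the number $Y$ of retained members has mean at least $\kappa^2r$. The AM–GM inequality gives $\mathbb Es^Y\le(1-\kappa^2(1-s))^r$ for $s\in[0,1]$. Therefore

$$\mathbb E[H_r-H_Y]=\int_0^1\frac{\mathbb Es^Y-s^r}{1-s}\,ds\le\sum_{i=1}^r\frac{(1-\kappa^2)^i}{i}\le2L.$$

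Thus $\rho(\Gamma,\beta)=O(1)$ for all $\beta$. Algorithm 1 has a constant ratio on this family, although each simple rounding loses an unbounded factor on one of its penalties.

## 6 Discussion

Under the UGC, and with weights and pinned nodes allowed, the approximability of diversity-regularized clustering with monotone cardinality-based penalties is governed by a single-hyperedge quantity. Up to a fixed power, one linear program with node-by-node rounding is as good as any polynomial-time algorithm. The steep parts of the penalties limit how much damping is safe, and whenever that damping performs badly, a pair of tests gives a hardness reduction.

The exponent $C$ is large, and we have not tried to optimize it. In particular, Theorem 1 does not improve the known constants for the all-or-nothing penalty. We also leave open the classification for a fixed $\beta>0$ without pinned nodes. Finally, it would be interesting to know whether damped rounding remains near-optimal for monotone penalties that depend on which members leave, as in the inhomogeneous model of [7].
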